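# MINIMAX INVESTMENT POLICIES FOR THE HORSE RACE MODEL WITH UNKNOWN ODDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor must bet knowing the probabilities but not the odds, and is compared, in expected log return, with an investor who knows both. In Kelly's horse race with a track take of at most $t$, the minimax regret is exactly $\log(1+t)$, whatever the probabilities. For the models of Ferguson and Gilstein that join Kelly's model to Murphy's, with any fixed number of winners, we find the supremum of the minimax regret over all distributions, and a proportional policy whose regret never exceeds it. In Kelly's model with arbitrarily dependent bets and no information on the odds, the minimax regret is the capacity of a channel whose inputs are rankings of the bets. We bound this capacity sharply in terms of the number of winners and evaluate it for independent races.

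## 1. Introduction.

Ferguson and Gilstein [6] found the optimal policies for a family of horse race models, indexed by a downside risk $\alpha$, that runs from the model of Murphy [11] at $\alpha=0$ to that of Kelly [8] at $\alpha=1$. One of their examples dwells on a fact that goes back to Kelly. When $\alpha=1$, the utility is logarithmic and the odds are fair or better, the optimal stakes are the win probabilities. An investor who is offered far better odds on one horse accepts with thanks and changes nothing, so he need not have looked at the odds at all. With a track take, or with $\alpha<1$, the optimal policy does depend on the odds. In this paper we ask how much it is worth to see them, and how to bet without them. The question arises in pari-mutuel betting, where the take is announced in advance but the odds are settled after the betting closes.

In Kelly's model with take at most $t$, the minimax policy holds the fraction $t/(1+t)$ of the fortune and stakes the rest in proportion to the probabilities. Its worst loss in growth rate is $\log(1+t)$. For general $\alpha$, and any fixed number of winners, we find the best bound on the loss that is valid for all distributions. For one winner and no information on the odds, this bound has three phases: it equals $1/e$ for $\alpha\le 1-e^{-1/e}$, it equals $\log(1+\alpha)$ for $\alpha\ge 1-1/e$, and it has a third explicit form in between. For $\alpha=1$ and no information on the odds, we also treat arbitrarily dependent bets.

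Work on robust Kelly betting, such as Metel [10] and Sun and Boyd [13], takes the payoffs as known and the probabilities as uncertain. Long [9] extends the selection rule for a single race to independent races with known odds. Ebadian, Kahng, Peters and Shah [4] study a logarithmic objective with hidden payoffs in voting, where the data are rankings, and determine the order of magnitude of the worst loss. The closest result we know is that of Zamir and Erez [14]: on a colored Gaussian channel, a white input loses at most $1/(2e)$ nat per sample against water-filling. Murphy's problem is a water-filling problem without the factor $1/2$, so the bound $1/e$ at $\alpha=0$ is theirs. We have not found the problem solved beyond their case and Kelly's.

In Section 2 we describe the model and state the theorems. Section 3 contains corollaries and examples, and Section 4 contains the proofs.

## 2. Minimax Investment Strategies.

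There are $m$ opportunities, of which a random subset $T$ pays off. The distribution of $T$ is known, and $p_j=P(j\in T)>0$ for all $j$. The horse race is the case $|T|=1$. A policy is a probability vector $\boldsymbol c=(c_0,c_1,\dots,c_m)$, where $c_0$ is the proportion held back. At odds $z_1,\dots,z_m>0$, the return per unit wealth is
$$V(\boldsymbol c,\boldsymbol z)=1-\alpha+\alpha c_0+\sum_{j\in T}c_jz_j ,$$
where $0\le\alpha\le1$. For $|T|=1$ this is the model of [6]. The regret of $\boldsymbol c$ is
$$L(\boldsymbol c,\boldsymbol z)=\max_{\boldsymbol b}E\log V(\boldsymbol b,\boldsymbol z)-E\log V(\boldsymbol c,\boldsymbol z), \tag{1}$$
the maximum being over all policies. Since $L$ is convex in $\boldsymbol c$, nothing is gained by randomizing. Logarithms are natural, and a logarithm with coefficient zero contributes zero.

### 2.1 A Fixed Number of Winners.

Suppose that $|T|=d\ge1$ always. Examples are $d$ simultaneous races, and place betting at fixed odds with $d$ places. A dollar divided in proportion to the $z_j^{-1}$ returns $d/\sum z_j^{-1}$ surely. We suppose that the investor knows only a lower bound $r\ge0$ for this sure return, and we put
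$$L_r(\boldsymbol c)=\sup\Big\{L(\boldsymbol c,\boldsymbol z):\ r\sum_1^m z_j^{-1}\le d\Big\},\qquad R=\inf_{\boldsymbol c}L_r(\boldsymbol c). \tag{2}$$
Thus $r=1-t$ means that the track take is at most $t$, and $r=0$ means that nothing is known about the odds.

For $0<s\le1$, the *proportional policy* $\boldsymbol c^s$ has $c_0=1-s$ and $c_j=sp_j/d$. Define
$$G_0(s)=-\log\big(1-(\alpha-r)s\big), \tag{3}$$
$$G_1(s)=\max_{0\le x\le1-\alpha}\Big\{(1-x)\log\frac{d}{s(1-x)}+x\log\frac{1-\alpha}{1-\alpha s+rsx}\Big\}. \tag{4}$$
The first function measures the loss from betting when every bet has expected return $r$. The second measures the loss when there are enormous odds to be had outside an event of probability $x$. Define $s^*$ as follows.

A. If $G_0(1)>G_1(1)$, let $s^*$ be the unique root of $G_0(s)=G_1(s)$ in $(0,1)$.

B. If $G_0(1)\le G_1(1)$, let $s^*=1$.

Lemma 2 shows that $s^*$ is well defined. Put $\rho=G_1(s^*)$. Both $s^*$ and $\rho$ depend only on $\alpha$, $r$ and $d$.

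**Theorem 1.** *Let $0\le\alpha\le1$, $r\ge0$ and $|T|=d$.*

*a. For every distribution of $T$, $R\le L_r(\boldsymbol c^{s^*})\le\rho$.*

*b. If the possible values of $T$ are pairwise disjoint, with probabilities $\pi_1,\dots,\pi_n$, then $R\ge\rho-\sum\pi_i^2$. Hence $\rho$ is the supremum of $R$ over all $m$ and all distributions with $d$ winners, and every horse race satisfies*
$$\rho-\sum_1^m p_j^2\le R\le\rho .$$

*c. If $d=1$ and $r\le1-e(1-\alpha)$, then for all probabilities $p_1,\dots,p_m$,*
$$R=\rho=\log(1+\alpha-r),$$
*and the only minimax policy is the proportional policy with $s=1/(1+\alpha-r)$.*

Outside the range of part c, the theorem determines the minimax regret of an individual horse race only to within $\sum p_j^2$.

### 2.2 Arbitrary Sets of Winners.

Let $S$ be a random nonempty subset of a finite index set, containing each index with positive probability. For probability vectors $\boldsymbol b$ and $\boldsymbol c$ on the index set, put
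$$K(\boldsymbol c)=\sup_{\boldsymbol z>0}\Big\{\max_{\boldsymbol b}E\log\sum_{j\in S}b_jz_j-E\log\sum_{j\in S}c_jz_j\Big\},\qquad C=\inf_{\boldsymbol c}K(\boldsymbol c).$$
The expression in braces is unchanged when $\boldsymbol z$ is multiplied by a constant. So if $S=T\cup\{0\}$ we may take $z_0=1$, and then $C$ is the minimax regret $R$ for $\alpha=1$ and unrestricted odds. If $T$ is never empty and $S=T$, then $C$ is the minimax regret when $\alpha=1$ and both investors must stake everything.

For a ranking $\sigma$ of the indices, let $q^\sigma_j$ be the probability that $j$ is the highest ranked member of $S$. Write $D(\boldsymbol q\|\boldsymbol c)=\sum q_j\log(q_j/c_j)$. Let $N=|S|$, and let $g(u)=Eu^N$ be its generating function.

**Theorem 2.** *For every $\boldsymbol c$, $K(\boldsymbol c)=\max_\sigma D(\boldsymbol q^\sigma\|\boldsymbol c)$. Hence $C$ is the capacity of the channel that receives a ranking and returns the highest ranked member of $S$, and the unique minimax policy is the optimal output distribution of this channel. Moreover,*
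$$\int_0^1g'(u)\log g'(u)\,du\ \le\ C\ \le\ E\log N . \tag{5}$$
*For every finitely supported distribution of $N$, the two sides of (5) are the infimum and the maximum of $C$ over all random sets whose size has that distribution.*

The left side of (5) vanishes only if $g'\equiv1$. Thus $C=0$ only if $N\equiv1$: the horse race is the only case in which a fully invested bettor can ignore the odds at no cost. The upper bound is guaranteed by the policy $c_j=E[1_{\{j\in S\}}/N]$. In the theory of belief functions this policy is the pignistic probability [12], and $E\log N$ is the measure of nonspecificity [3].

The capacity may be evaluated for independent races, even when only some of the horses in each race are open for betting.

**Theorem 3.** *Let $\alpha=1$ and let the odds be unrestricted. Suppose the opportunities are divided into $n$ independent races, in each of which at most one opportunity pays off. Let $P_i$ be the sum of the $p_j$ in race $i$, and let $\omega_i=(1-P_i)^{(1-P_i)/P_i}$, with $0^0=1$. Then*
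$$R=\log\Big(1+\sum_1^nP_i\omega_i\Big),$$
*and the only minimax policy is $c_0=e^{-R}$ and $c_j=e^{-R}p_j\omega_i$ for $j$ in race $i$.*

For a single bet, this is the classical formula for the capacity of the Z-channel; see Golomb [7].

### 2.3 The Power Utility Functions.

The bound in Theorem 1 does not depend on the number of horses. Among the utility functions $U_\gamma$ of [6], only the logarithm has such a bound.

**Proposition.** *Let $|T|=1$ and $\gamma\ne0$, and replace $E\log V$ in (1) by the log certainty equivalent $\gamma^{-1}\log EV^\gamma$. Then $\log m\le R\le\log(m+1)$ for all $\alpha$, $r$ and $p_1,\dots,p_m$.*

## 3. Examples.

Theorem 1c is simplest in Kelly's model.

**Corollary 1.** *In a horse race with $\alpha=1$ and track take at most $t$, where $0\le t\le1$, the minimax regret is $\log(1+t)$. The only minimax policy is*
$$c_0=\frac{t}{1+t},\qquad c_j=\frac{p_j}{1+t}\quad\text{for }j=1,\dots,m.$$

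At $t=0$ this is Kelly's result. At $t=1$ it says that an investor who knows nothing of the odds should hold half his fortune, and that the odds are worth one bit per race.

In a large field it helps little to know that the take is exactly $t<1$. Let $s=1-c_0$, let $m\ge2$, and let $\epsilon=\min p_j$. If $s\ge1/(1+t)$, the odds $z_j=(1-t)/p_j$ give regret at least $\log(1+t)$, by Jensen's inequality. Otherwise, keep the take fixed and let the odds tend to infinity on every horse but a least likely one. Compare $\boldsymbol c$ with the policy that holds $\epsilon$ and stakes $p_j$ on each of those horses. In the limit the regret is at least
$$(1-\epsilon)\log(1+t)+(1-\epsilon)\log(1-\epsilon)+\epsilon\log\epsilon ,$$
which tends to $\log(1+t)$ as $\epsilon\to0$.

Consider the race used in [6], with probabilities $(.2,.3,.4,.1)$ and odds $(7,4,2,6)$, for which $t=.0562$. The policy of Corollary 1 is $(.053,.189,.284,.379,.095)$, and its regret is at most $.055$ at all odds with this take. At the given odds its growth rate is $-.015$, against $.025$ for the informed investor. As this shows, the guarantee is relative and is not a promise of profit.

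Next we pass from Murphy's model to Kelly's.

**Corollary 2.** *Let $d=1$ and $r=0$, and put $\ell=-\log(1-\alpha)$. Then*
$$(s^*,\rho)=\begin{cases}\big(1,\ 1/e\big)&\text{for }0\le\alpha\le1-e^{-1/e},\\[6pt] \Big(\dfrac1{\alpha+e\ell(1-\alpha)},\ \log\Big(1+\dfrac{\alpha}{e\ell(1-\alpha)}\Big)\Big)&\text{for }1-e^{-1/e}\le\alpha\le1-1/e,\\[10pt] \Big(\dfrac1{1+\alpha},\ \log(1+\alpha)\Big)&\text{for }1-1/e\le\alpha\le1.\end{cases}$$

Table 1. Proportion Staked and Regret Bound for $d=1$, $r=0$

| $\alpha$ | 0.0 | 0.3 | 0.4 | 0.5 | 0.6 | 0.8 | 1.0 |
|---|---|---|---|---|---|---|---|
| $s^*$ | 1 | 1 | .811 | .693 | .626 | .556 | .500 |
| $\rho$ | .368 | .368 | .392 | .426 | .471 | .588 | .693 |

The constant of Zamir and Erez persists up to $\alpha=.308$, where the investor begins to hold money back. Below $\alpha=.632$, the maximum in (4) at $s^*$ has $x>0$, so the most damaging good odds are those offered on only part of the field. Above that point they are those offered on the whole field.

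For several winners, Theorems 1 and 2 together locate $R$ within one nat, whatever the dependence among the bets.

**Corollary 3.** *Let $|T|=d$, and suppose that $d\ge3$ or $\alpha=1$. With $\kappa=de^{1/d-1}$,*
$$\log\max\{\kappa,\,1+\kappa(\alpha-r)\}\ \le\ R\ \le\ \log\max\{d,\,1+d(\alpha-r)\}.$$
*The upper bound is attained whenever the opportunities form $d$ races with one winner each, independent or not.*

For example, in Kelly's model with $d$ simultaneous races and take at most $t$, the minimax regret is $\log\max\{d,1+dt\}$.

Finally, consider $n$ independent bets, each with probability $1/2$, in the setting of Theorem 3. The minimax stake on each is $1/(n+4)$, and $R=\log(1+n/4)$. So the odds on two such bets are worth $\log(3/2)$, as against $\log2$ when the two bets are mutually exclusive.

## 4. Proofs.

We write $\psi(u)=u\log u$. We use the log sum inequality for nonnegative numbers,
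$$\Big(\sum a_i\Big)\log\frac{\sum a_i}{\sum a_i'}\le\sum a_i\log\frac{a_i}{a_i'} .$$

### 4.1 Proof of Theorem 1.

For $0<s\le1$ and $x,y\in[0,1]$, let
$$F(s,x,y)=(1-x)\log\frac{dy}{s(1-x)}+x\log\frac{1-\alpha y}{1-\alpha s+rsx}.$$
The main step is the first of three lemmas. It reduces the odds and the distribution of $T$ to two numbers: the amount $y$ that the informed investor stakes, and the expected share $x$ of his return that was never at risk.

**Lemma 1.** *If $|T|=d$ and $r\sum z_j^{-1}\le d$, there are $x,y\in[0,1]$ such that $L(\boldsymbol c^s,\boldsymbol z)\le F(s,x,y)$.*

**Proof.** Since $F$ is nonincreasing in $r$, we may assume that $r=d/\sum z_j^{-1}>0$. Let $\boldsymbol b$ be optimal at $\boldsymbol z$. Then $V=V(\boldsymbol b,\boldsymbol z)$ is positive with probability one. Put
$$y=1-b_0,\qquad h=1-\alpha y,\qquad x=E[h/V].$$
By the Karush-Kuhn-Tucker conditions, there is a $\lambda>0$ such that for $j=1,\dots,m$,
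$$p_jz_jE[1/V\mid j\in T]\le\lambda,\quad\text{with equality if }b_j>0 .$$
Define
$$\beta_j=E[b_jz_j/V\mid j\in T]=\frac{\lambda b_j}{p_j},\qquad \eta_j=E[h/V\mid j\in T],\qquad w_j=\frac{\lambda h}{p_jz_j}.$$
Then $\beta_j+\eta_j\le1$, and $w_j=\eta_j$ whenever $\beta_j>0$. Since $V=h+\sum_Tb_jz_j$ and $|T|=d$,
$$\sum p_j\beta_j=1-x=\lambda y,\qquad\sum p_j\eta_j=dx,\qquad\sum p_jw_j=\frac{\lambda hd}{r}. \tag{6}$$

Write $V^s=V(\boldsymbol c^s,\boldsymbol z)$. If $h=0$, then $x=0$ and $y=\lambda=1$, so that $b_j\le p_j$ for all $j$. In this case $V\le(d/s)V^s$, and the regret is at most $\log(d/s)=F(s,0,1)$.

Assume now that $h>0$, so that $x$, $\eta_j$ and $w_j$ are positive. Put
$$k=1-\alpha s+rsx,\qquad\varepsilon=\frac{rsx}{dk}\in(0,1/d].$$
We assign the part $\varepsilon h$ of the informed investor's sure return to each winner, and write
$$V=(1-d\varepsilon)h+\sum_{j\in T}(b_jz_j+\varepsilon h),\qquad V^s=(1-d\varepsilon)k+\sum_{j\in T}\frac{sp_jz_j}{d}.$$
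Apply the log sum inequality to these two sums, divide by $V$, and take expectations. Since $(b_jz_j+\varepsilon h)/(p_jz_j)=(\beta_j+\varepsilon w_j)/\lambda$, this gives
$$E\log\frac V{V^s}\le(1-d\varepsilon)x\log\frac hk+\sum_jp_j(\beta_j+\varepsilon\eta_j)\log\frac{d(\beta_j+\varepsilon w_j)}{s\lambda}. \tag{7}$$

We claim that for each $j$,
$$(\beta_j+\varepsilon\eta_j)\log(\beta_j+\varepsilon w_j)\le\varepsilon\eta_j\log\frac{\varepsilon w_j}{\eta_j}. \tag{8}$$
If $\beta_j=0$, this holds because $\eta_j\le1$. If $\beta_j>0$, then $w_j=\eta_j$, and (8) reads $\psi(\beta_j+\varepsilon\eta_j)\le\eta_j\psi(\varepsilon)$. This follows from the convexity of $\psi$, applied to the points $1,\varepsilon,0$ with the weights $\beta_j,\eta_j,1-\beta_j-\eta_j$.

By Jensen's inequality and (6),
$$\sum_jp_j\eta_j\log\frac{\varepsilon w_j}{\eta_j}\le dx\log\frac{\varepsilon\lambda h}{rx}=dx\log\frac{s\lambda h}{dk}.$$
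Therefore the right side of (7) is at most
$$(1-d\varepsilon)x\log\frac hk+(1-x+d\varepsilon x)\log\frac d{s\lambda}+d\varepsilon x\log\frac{s\lambda h}{dk}
=x\log\frac hk+(1-x)\log\frac d{s\lambda}.$$
This equals $F(s,x,y)$, since $\lambda y=1-x$. $\square$

**Lemma 2.** *Let $G=\max\{G_0,G_1\}$.*

*a. $F(s,x,y)\le G(s)$ for all $x,y\in[0,1]$.*

*b. $G_1$ is continuous and nonincreasing. Also $G_1(s)\ge\log(d/s)$, with equality if $es(1-\alpha)\le d(1-\alpha s)$.*

*c. The number $s^*$ is well defined, and $\rho=G(s^*)=\min G$. Any root of $G_0=G_1$ in $(0,1]$ equals $s^*$.*

**Proof.** The expression in braces in (4) is $F(s,x,1)$. For part a we may assume that $G_0(s)$ is finite. If $x\le1-\alpha$, then $F$ is largest at $y=1$, so $F\le G_1(s)$. If $x>1-\alpha$, then $F$ is largest at $y=(1-x)/\alpha$, where it equals
$$(1-x)\log\frac d{\alpha s}+x\log\frac x{1-\alpha s+rsx}.$$
This is convex in $x$, because $u\log(u/v)$ is jointly convex. Its values at the endpoints $x=1-\alpha$ and $x=1$ are $F(s,1-\alpha,1)\le G_1(s)$ and $G_0(s)$. This proves a.

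If $\alpha=1$, then $G_1(s)=\log(d/s)$ and b is clear. If $\alpha<1$, then $F(s,x,1)$ is jointly continuous, so $G_1$ is continuous. For $x\le1-\alpha$,
$$\frac{\partial}{\partial s}F(s,x,1)=\frac{(\alpha-rx)s-(1-x)}{s(1-\alpha s+rsx)}\le0,$$
so $G_1$ is nonincreasing. The function $F(s,x,1)$ is concave in $x$, since $\psi(1-x)$ and $x\log(1-\alpha s+rsx)$ are convex. At $x=0$ its value is $\log(d/s)$ and its slope is $\log\big(es(1-\alpha)/(d(1-\alpha s))\big)$. This proves b.

In Case B, $G(s)\ge G_1(s)\ge G_1(1)=G(1)$. In Case A, $G_0(1)>G_1(1)\ge0$, so $r<\alpha$ and $G_0$ is strictly increasing. Then $G_0-G_1$ increases strictly from $-\infty$ to a positive value, and its unique root minimizes $G$. Finally, a root at $s=1$ implies Case B. A root at $s<1$ has $G_0(s)>0$, which implies $r<\alpha$ and then Case A. $\square$

**Lemma 3.** *Let $|T|=d$, and let $\boldsymbol c$ be any policy with $s=1-c_0>0$. Then $L_r(\boldsymbol c)\ge G_0(s)$. Under the hypothesis of Theorem 1b, also $L_r(\boldsymbol c)\ge G_1(s)-\sum\pi_i^2$.*

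**Proof.** Let $r'>r$. The odds $z_j=r'/p_j$ are allowed in (2), and at these odds $EV(\boldsymbol c,\boldsymbol z)=1-\alpha s+r's$. Staking nothing returns $1$. The first assertion follows from Jensen's inequality on letting $r'\downarrow r$.

For the second, let $T_1,\dots,T_n$ be the possible values of $T$. Let $s_i\pi_i$ be the total stake of $\boldsymbol c$ on $T_i$, so that $\sum\pi_is_i=s$. Fix $U\subseteq\{1,\dots,n\}$, write $\pi(U)=\sum_U\pi_i$, and choose the odds as follows.

- For $i\in U$, every member of $T_i$ has odds $r'\pi(U)/\pi_i$.
- For $i\notin U$, one member of $T_i$ on which $\boldsymbol c$ stakes least has odds $M^2$, and the others have odds $M$.

These odds are allowed when $M$ is large. Compare $\boldsymbol c$ with the policy that, for each $i\notin U$, stakes $\pi_i/(1-\pi(U))$ on the member of $T_i$ with odds $M^2$. If there is no such $i$, use any policy. Every policy returns at least $1-\alpha$. Letting $M\to\infty$ and then $r'\downarrow r$, we obtain
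$$L_r(\boldsymbol c)\ge\sum_{i\notin U}\pi_i\log\frac d{s_i(1-\pi(U))}+\sum_{i\in U}\pi_i\log\frac{1-\alpha}{1-\alpha s+rs_i\pi(U)}. \tag{9}$$
The case $U=\emptyset$ shows that the regret is infinite if some $s_i=0$, so we need (9) for other $U$ only when all $s_i>0$.

Fix $x\in[0,1-\alpha]$, and put each $i$ in $U$ independently with probability $x$. Given $i\notin U$, the mean of $1-\pi(U)$ is $1-x+x\pi_i$. Given $i\in U$, the mean of $\pi(U)$ is $x+(1-x)\pi_i$. Averaging (9) and using Jensen's inequality,
$$L_r(\boldsymbol c)\ge\sum_i\pi_i\Big[(1-x)\log\frac d{s_i(1-x+x\pi_i)}+x\log\frac{1-\alpha}{1-\alpha s+rs_i(x+(1-x)\pi_i)}\Big].$$
Since $\log(1+u)\le u$, deleting the terms $x\pi_i$ and $(1-x)\pi_i$ raises the bracket by at most $x\pi_i+(1-x)\pi_i=\pi_i$. After the deletion, the bracket is a convex function of $s_i$ that does not otherwise depend on $i$. One more use of Jensen's inequality gives $L_r(\boldsymbol c)\ge F(s,x,1)-\sum\pi_i^2$. Now maximize over $x$. $\square$

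**Proof of Theorem 1.** Part a follows from Lemmas 1 and 2. The policy that stakes nothing has infinite regret, so Lemmas 3 and 2c give $R\ge\rho-\sum\pi_i^2$. Taking $n$ equally likely disjoint sets and letting $n\to\infty$ completes part b.

In part c the hypothesis implies $r\le\alpha$, so $s'=1/(1+\alpha-r)$ lies in $(0,1]$. Since $1/s'-\alpha=1-r\ge e(1-\alpha)$, Lemma 2b gives
$$G_1(s')=\log(1+\alpha-r)=G_0(s').$$
Thus $s^*=s'$ and $\rho=\log(1/s^*)$.

Now let $\boldsymbol c$ be any policy with $L_r(\boldsymbol c)\le\rho$, and let $s=1-c_0$. By (9) with $U=\emptyset$,
$$\rho\ge\sum_1^m p_j\log\frac{p_j}{c_j}\ge\log\frac1s, \tag{10}$$
so $s\ge s^*$. Also $s\le s^*$. This follows from $G_0(s)\le\rho=G_0(s^*)$ if $r<\alpha$, and from $s^*=1$ if $r=\alpha$. Hence equality holds throughout (10), which forces $c_j=s^*p_j$. By (9) again, this policy has $L_r\ge\rho$. $\square$

### 4.2 Proof of Theorem 2.

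Fix a ranking $\sigma$, and let $J$ be the highest ranked member of $S$. Give the index in position $k$ the odds $M^{-k}$, and take $\boldsymbol b=\boldsymbol q^\sigma$. For each possible value of $S$, the ratio $\sum_Sb_jz_j/\sum_Sc_jz_j$ tends to $q^\sigma_J/c_J\in(0,\infty]$ as $M\to\infty$. Hence $K(\boldsymbol c)\ge D(\boldsymbol q^\sigma\|\boldsymbol c)$.

For the reverse inequality we may assume that all $c_j>0$, since otherwise some $D(\boldsymbol q^\sigma\|\boldsymbol c)$ is infinite. Given $\boldsymbol b$ and $\boldsymbol z$, let $\sigma$ rank the indices in decreasing order of $b_j/c_j$. As in Cover and Ordentlich [1], we bound a ratio of sums by the largest ratio of terms:
$$E\log\frac{\sum_Sb_jz_j}{\sum_Sc_jz_j}\le E\log\frac{b_J}{c_J}=\sum_jq_j^\sigma\log\frac{b_j}{c_j}\le D(\boldsymbol q^\sigma\|\boldsymbol c).$$
This proves the formula for $K$.

The redundancy-capacity theorem [2, Theorem 13.1.1] states that for a finite channel with rows $\boldsymbol q^\sigma$, the value $\min_{\boldsymbol c}\max_\sigma D(\boldsymbol q^\sigma\|\boldsymbol c)$ is the capacity, and is attained at the output distribution of an optimal input. For any mixture $\bar{\boldsymbol q}=\sum\mu_\sigma\boldsymbol q^\sigma$ we have the identity
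$$\sum\mu_\sigma D(\boldsymbol q^\sigma\|\boldsymbol c)=\sum\mu_\sigma D(\boldsymbol q^\sigma\|\bar{\boldsymbol q})+D(\bar{\boldsymbol q}\|\boldsymbol c). \tag{11}$$
Taking $\mu$ to be an optimal input shows that the minimizer is unique.

We turn to (5). The vector $\boldsymbol q^\sigma$ is the expectation of the point mass at $J$, and the policy $c_j=E[1_{\{j\in S\}}/N]$ is the expectation of the uniform distribution on $S$. Joint convexity of $D$ gives $D(\boldsymbol q^\sigma\|\boldsymbol c)\le E\log N$ for every $\sigma$.

For the lower bound, let the $\xi_j$ be independent uniform variables on $(0,1)$, independent of $S$, and let $\sigma$ rank them in decreasing order. Then $\xi_J=\max_S\xi_j$ has distribution function $g$. For any $\boldsymbol c$, the log sum inequality gives
$$D(\boldsymbol q^\sigma\|\boldsymbol c)\ge\sum_jq_j^\sigma\log g'(\xi_j)-\log\sum_jc_jg'(\xi_j).$$
The first sum has expectation $E\log g'(\xi_J)=\int g'\log g'$. The last logarithm has expectation at most $\log\int g'=0$. This proves (5).

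To attain the upper bound, let the possible values $S_i$ of $S$ be pairwise disjoint, with probabilities $\pi_i$. Given $\boldsymbol c$, rank first within each $S_i$ a member with the least stake. Then
$$D(\boldsymbol q^\sigma\|\boldsymbol c)\ge\sum_i\pi_i\log\frac{\pi_i|S_i|}{\sum_{S_i}c_j}\ge E\log N.$$

To approach the lower bound, let $S$, given $N$, be uniform among the $N$-subsets of $n$ indices, and let $\boldsymbol c$ be uniform. Under any ranking, the index in position $k$ from the bottom has probability
$$q_{(k)}=E\Big[\binom{k-1}{N-1}\Big/\binom nN\Big].$$
We have $nq_{(k)}\le EN$, and $nq_{(\lceil un\rceil)}\to g'(u)$ for $0<u<1$. By bounded convergence, $K(\boldsymbol c)=n^{-1}\sum_k\psi(nq_{(k)})$ tends to $\int g'\log g'$. $\square$

### 4.3 Proof of Theorem 3.

Apply Theorem 2 with $S=T\cup\{0\}$, regarding the index $0$ as a race by itself with $p_0=P_0=\omega_0=1$. Let $W=\sum_0^nP_i\omega_i$, and let $c_j=p_j\omega_i/W$ for $j$ in race $i$. We first show that $K(\boldsymbol c)=\log W$.

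Fix a ranking $\sigma$. Let $a_j$ be the probability that no index of another race ranked above $j$ pays off. Let $u_j$ be the total probability of the indices ranked above $j$ in its own race. By independence, $q_j^\sigma=a_jp_j$.

The probability that nothing above $j$ pays off is $a_j(1-u_j)$, and the probability that $j$ fails as well is $a_j(1-u_j-p_j)$. As we go down the ranking these probabilities fall from $1$ to $0$, so by telescoping,
$$\sum_j\big[\psi(a_j(1-u_j-p_j))-\psi(a_j(1-u_j))\big]=\psi(0)-\psi(1)=0 .$$
Since $\psi(av)=a\psi(v)+v\psi(a)$, this says that
$$\sum_jp_j\psi(a_j)=\sum_ja_j\big[\psi(1-u_j-p_j)-\psi(1-u_j)\big].$$
With $\chi_i(u)=\psi(1-u)-u\log\omega_i$, it follows that
$$\begin{aligned}D(\boldsymbol q^\sigma\|\boldsymbol c)-\log W&=\sum_{i=0}^n\ \sum_{j\text{ in race }i}a_jp_j\log\frac{a_j}{\omega_i}\\&=\sum_{i=0}^n\ \sum_{j\text{ in race }i}a_j\big[\chi_i(u_j+p_j)-\chi_i(u_j)\big].\end{aligned}$$

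The function $\chi_i$ is convex and vanishes at $0$ and at $P_i$, so it is nonpositive in between. List race $i$ from the top as $j_1,\dots,j_k$. Summation by parts turns the inner sum into
$$\sum_{l=1}^{k-1}(a_{j_l}-a_{j_{l+1}})\,\chi_i(u_{j_{l+1}}).$$
This is nonpositive, because the $a_{j_l}$ are nonincreasing. It is zero if the members of race $i$ are ranked consecutively. Thus $D(\boldsymbol q^\sigma\|\boldsymbol c)\le\log W$ for all $\sigma$, with equality for *block rankings*, those in which every race is ranked consecutively.

By (11), it remains only to show that $\boldsymbol c$ is a mixture of the vectors $\boldsymbol q^\sigma$ of block rankings. For then $K(\boldsymbol c')\ge\log W+D(\boldsymbol c\|\boldsymbol c')$ for every policy $\boldsymbol c'$. These vectors, like $\boldsymbol c$, are proportional to the $p_j$ within each race, so it is enough to compare the totals for each race.

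For $A\subseteq\{0,\dots,n\}$, let $f(A)=1-\prod_A(1-P_i)$. This is the probability of a union, so $f$ is submodular. The totals for a block ranking are the successive increments of $f$ along the corresponding order of the races. By the theorem of Edmonds [5] on submodular functions with $f(\emptyset)=0$, the convex hull of these increment vectors is
$$\Big\{\boldsymbol v:\ \sum_Av_i\le f(A)\text{ for all }A,\text{ with equality for }A=\{0,\dots,n\}\Big\}.$$
The totals for $\boldsymbol c$ are $v_i=P_i\omega_i/W$, and they sum to $1$. If $0\in A$, then $f(A)=1$ and the constraint holds. If $0\notin A$, put $P=\sum_AP_i$. Since $\omega_i\le1$,
$$\sum_Av_i\le\frac{\sum_AP_i\omega_i}{1+\sum_AP_i\omega_i}\le\frac P{1+P}\le1-e^{-P}\le f(A).\qquad\square$$

### 4.4 Proofs of the Proposition and the Corollaries.

**Proof of the Proposition.** When horse $j$ wins, no policy returns more than $1+z_j$, and the policy with all $m+1$ coordinates equal returns at least $(1+z_j)/(m+1)$. This gives the upper bound.

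Given any $\boldsymbol c$, choose $j\ge1$ with $c_j\le1/m$. If $\gamma>0$, give horse $j$ the odds $M^2$ and the others $M$, where $M\to\infty$. The certainty equivalent of $\boldsymbol c$ is $(p_j^{1/\gamma}c_j+o(1))M^2$, while staking everything on $j$ gives at least $p_j^{1/\gamma}M^2$.

If $\gamma<0$, give horse $j$ the odds $M$ and the others $M^2$. The certainty equivalent of $\boldsymbol c$ is at most $p_j^{1/\gamma}(1+c_jM)$. Staking $1-\delta$ on $j$ and dividing $\delta$ equally among the others gives $(p_j^{1/\gamma}(1-\delta)+o(1))M$, and $\delta>0$ is arbitrary. In both cases $L_r(\boldsymbol c)\ge\log(1/c_j)\ge\log m$. $\square$

Corollary 1 is Theorem 1c with $\alpha=1$ and $r=1-t$.

**Proof of Corollary 2.** The third case is Theorem 1c. In the other two, $\alpha<1$, and the concave function $F(s,x,1)$ has zero derivative in $x$ where $1-x$ equals
$$v(s)=\frac{1-\alpha s}{es(1-\alpha)}.$$
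If $\alpha\le v(s)\le1$, substitution gives $G_1(s)=G_0(s)+v(s)-\ell$. Note that $\ell\ge\alpha$ and $v(1)=1/e$.

If $\ell\le1/e$, then $G_1(1)=1/e\ge\ell=G_0(1)$, which is Case B. If $1/e\le\ell\le1$, then $s=1/(\alpha+e\ell(1-\alpha))$ lies in $(0,1]$ and has $v(s)=\ell$. So it is a root of $G_0=G_1$, and $\rho=-\log(1-\alpha s)$ has the stated value. $\square$

**Proof of Corollary 3.** For $k\ge1$,
$$\min_{0<s\le1}\max\{G_0(s),\log(k/s)\}=\log\max\{k,\,1+k(\alpha-r)\}. \tag{12}$$
Indeed, the minimum is at $s=1$ if $k\ge1+k(\alpha-r)$, and at $s=k/(1+k(\alpha-r))$ otherwise. If $d\ge3$ or $\alpha=1$, Lemma 2b gives $G_1(s)=\log(d/s)$ for all $s$. So Theorem 1a and (12) give the upper bound.

For the lower bound, take $S=T$ and let $s=1-c_0>0$. Any odds become allowed in (2) when multiplied by a large constant. Letting the constant tend to infinity gives
$$L_r(\boldsymbol c)\ge\log(1/s)+K\big((c_1,\dots,c_m)/s\big)\ge\log(e^C/s).$$
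Together with Lemma 3, this shows that $R$ is at least the value of (12) at $k=e^C$. Since $g(u)=u^d$, (5) gives $C\ge\log d-1+1/d=\log\kappa$.

If the opportunities form $d$ races with one winner each, any probability vector gives some race a total of at most $1/d$. Ranking that race first shows that $C\ge\log d$, so the upper bound is attained. $\square$
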